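# EFFECTIVE PARETO CALIBRATION FOR PAIRWISE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A score fitted to pairwise comparisons is Pareto optimal (PO) if it agrees with every unanimous comparison. Anonymous (2026) proved that minimizing a convex margin loss eventually yields PO exactly when the loss and the data are *Pareto calibrated*. That theorem does not say how nearly optimal the score must be. We determine this tolerance for data with $N$ comparisons on $k$ distinct pairs. For piecewise polynomial losses with rational parameters, it is constant in degree one, $(2N/k)^{-\Theta(k)}$ in degree two, and $N^{-2^{\Theta(k)}}$ in every higher degree. The logistic and exponential losses belong to the last class. Among all convex classification-calibrated losses that are bounded below, a tolerance independent of the data exists if and only if the loss is piecewise linear with breakpoints on one lattice and slopes on another. We also give a first-order certificate that is necessary and sufficient for Pareto calibration, and show that one spare comparison restores a polynomial tolerance for smooth losses.

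## 1 INTRODUCTION

Reward modeling, preference optimization and ranking all fit a score $h$ by penalizing each observed preference of $a$ over $b$ with a loss $\phi(h(a)-h(b))$. A minimal demand on the result is Pareto optimality: a pair on which all observations agree should be ordered accordingly. Convex losses can fail this demand (Ge et al., 2024; Hollender & Kraiczy, 2026).

Anonymous (2026, Theorem 4.1) characterized when they succeed. Every minimizing sequence is eventually PO if and only if violating a unanimous pair costs a positive amount of excess risk. They call this condition Pareto calibration. Their theorem gives no bound on that amount, so it cannot tell us whether a score trained to a given accuracy is PO. Their test for the condition (their Lemma 5.2) is only sufficient, and it is vacuous for losses of unbounded slope.

We prove an effective form of the theorem. Let $\gamma_\phi(k,N)$ be the largest tolerance such that excess risk below it forces PO on all Pareto calibrated data with at most $N$ comparisons on at most $k$ pairs. A *rational spline* is a piecewise polynomial with rational coefficients and finitely many breakpoints, all rational. We obtain matching upper and lower bounds.

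| Convex loss | Examples | $\gamma_\phi(k,N)$ |
|---|---|---|
| Rational spline of degree 1 | hinge | $\Theta(1)$ |
| Rational spline of degree 2 | squared, squared hinge | $(2N/k)^{-\Theta(k)}$ |
| Rational spline of degree $\ge3$, logistic, exponential | Bradley–Terry | $N^{-2^{\Theta(k)}}$ |

The first row has a converse with no polynomial assumption: we identify all classification-calibrated convex losses, bounded below, whose tolerance stays away from zero. We then turn to individual data sets and give an exact certificate for Pareto calibration. None of these results requires the loss to be monotone.

## 2 PRELIMINARY

Let $\mathcal X$ be a finite set of alternatives. A *data set* assigns a nonnegative integer count $\rho_e$ to each ordered pair $e=(a,b)$ of distinct alternatives. The pair is *observed* if $\rho_{ab}>0$ and *unanimous* if also $\rho_{ba}=0$. The data set has *size at most $(k,N)$* if it has at most $k$ observed pairs and $\sum_e\rho_e\le N$. We always take $1\le k\le N$ and $N\ge2$.

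For a score $h:\mathcal X\to\mathbb R$, write
$$m_{ab}(h)=h(a)-h(b),\qquad L(h)=\sum_e\rho_e\,\phi(m_e(h)).$$
The *excess risk* is $L(h)-\inf L$. For the average loss, divide all tolerances by the number of comparisons. A score is PO if its margin is positive on every unanimous pair.

**Definition 2.1 (Losses).** A loss $\phi:\mathbb R\to\mathbb R$ is *admissible* if it is convex, bounded below, and $\phi'_+(0)<0$. It is *piecewise $C^3$* if finitely many breakpoints divide $\mathbb R$ into closed intervals on each of which it is $C^3$. It is an *$(\alpha,\beta)$-lattice loss*, for $\alpha,\beta>0$, if on every interval $[j\alpha,(j+1)\alpha]$, $j\in\mathbb Z$, it is affine with slope in $\beta\mathbb Z$.

All losses below are admissible. Such a loss tends to infinity at $-\infty$ and is either nonincreasing or coercive. It is classification-calibrated exactly when it is differentiable at zero (Bartlett et al., 2006). The letters $c,C$ denote positive constants that depend only on $\phi$ and may change between uses.

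**Definition 2.2 (Gap and tolerance).** The *calibration gap* at $e$ is
$$\delta_e=\inf_{m_e(h)\le0}L(h)-\inf_hL(h).$$
The pair $(\rho,\phi)$ is *Pareto calibrated* if $\delta_e>0$ for every unanimous $e$. The *tolerance* $\gamma_\phi(k,N)$ is the least gap of a unanimous pair in a Pareto calibrated data set of size at most $(k,N)$.

Gaps can be computed on parts of the graph of observed pairs. Its *blocks* are its strongly connected components if $\phi$ is nonincreasing, and its weakly connected components otherwise. A pair is *internal* if both ends lie in one block. Let $L_K$ be the risk of the pairs inside a block $K$.

**Lemma 2.1.**

*(a) With one score fixed, $L_K$ is coercive.*

*(b) If $e$ is internal to $K$, its gaps for $L$ and $L_K$ agree. The gap is positive if and only if every minimizer of $L_K$ has $m_e>0$. In that case $\delta_e=\min_{m_e=0}L_K-\min L_K$.*

*(c) Every other observed pair has $\delta_e\ge\rho_e(\phi(0)-\inf\phi)>0$.*

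For unanimous pairs, part (c) is Lemma 4.1 of Anonymous (2026). It shows that Definition 2.2 agrees with their definition for nonincreasing losses.

## 3 HOW SMALL CAN THE CALIBRATION GAP BE?

We begin with negative results. The examples are assembled from small data sets in the manner of electrical circuits.

**Definition 3.1 (Gadget).** A *gadget* is a connected data set with no unanimous pair and with two distinguished alternatives $a,b$, its *terminals*. Its *profile* is
$$\Psi(s)=\min\{L(h):m_{ab}(h)=s\}.$$
Write $\sigma(\Psi)$ for the least minimizer and $\Delta(\Psi)=\min_{s\le0}\Psi(s)-\min\Psi$. The gadget is *positive* if $\Delta(\Psi)>0$. It is a *spring* if $\Psi$ is differentiable at zero and zero is its only minimizer.

Profiles are convex and coercive. Positivity is therefore equivalent to $\sigma(\Psi)>0$, and also to $\Psi'_+(0)<0$. We often name a gadget by its profile.

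The first lemma places a unanimous pair between the terminals while keeping the gap small.

**Lemma 3.1.** *Let $\phi$ be differentiable at zero or a rational spline. A positive gadget $\Psi$ of size at most $(k,N)$ yields a data set of size at most $(2k+C,2N+C)$ with exactly one unanimous pair $e$, and $0<\delta_e\le2\Delta(\Psi)$.*

The second lemma moves curvature from any part of the loss to the origin.

**Lemma 3.2.** *Let $\phi$ be piecewise $C^3$ with a piece that is not affine. There is a spring $\chi$ that is $C^3$ near zero and has $\chi''(0)>0$. If some piece is not a polynomial of degree at most two, we can also arrange $\chi'''(0)\ne0$.*

Curvature lets us divide a small optimal margin by a large factor. A nonzero third derivative lets us square it. Both operations use a bounded number of new pairs, and iterating them gives the following bounds.

**Theorem 3.1.** *Let $\phi$ be a rational spline, or piecewise $C^3$ and differentiable at zero. Suppose $C\le k\le N$.*

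*(a) If some piece is not affine, then $\gamma_\phi(k,N)\le(2N/k)^{-ck}$.*

*(b) If some piece is not a polynomial of degree at most two, then $\gamma_\phi(k,N)\le N^{-2^{ck}}$.*

*Both bounds are witnessed by data with a single unanimous pair.*

Removing curvature is not enough to obtain a uniform tolerance. The breakpoints and slopes must also satisfy an arithmetic condition. This result assumes no regularity away from zero.

**Theorem 3.2.** *If $\phi$ is differentiable at zero and $\inf_{k,N}\gamma_\phi(k,N)>0$, then $\phi$ is a lattice loss.*

For instance, $(1-m)_++(\sqrt2-m)_+$ has arbitrarily small positive gaps.

## 4 EFFECTIVE PARETO CALIBRATION

We now show that these constructions are the worst possible, up to the constants in the exponents. In the next three lemmas, $e$ is any observed pair in a data set of size at most $(k,N)$.

**Lemma 4.1.** *For an $(\alpha,\beta)$-lattice loss, $\delta_e\in\alpha\beta\mathbb Z$.*

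**Lemma 4.2.** *For a rational spline of degree two, either $\delta_e=0$ or $\delta_e\ge(2N/k)^{-Ck}$.*

**Lemma 4.3.** *For any rational spline, for $\phi(m)=\log(1+e^{-m})$, and for $\phi(m)=e^{-m}$, either $\delta_e=0$ or $\delta_e\ge N^{-2^{Ck}}$.*

Together with Section 3, these give our main result.

**Theorem 4.1 (Effective Pareto calibration).** *For an admissible loss and a data set of size at most $(k,N)$, the following are equivalent:*

1. *Every minimizing sequence is eventually PO.*
2. *$(\rho,\phi)$ is Pareto calibrated.*
3. *Every score with excess risk below $\gamma_\phi(k,N)$ is PO.*

*No larger tolerance works for all such data sets. The tolerance satisfies the following bounds, where (ii) and (iii) assume $C\le k\le N$.*

*(i) If $\phi$ is an $(\alpha,\beta)$-lattice loss, then $\alpha\beta\le\gamma_\phi(k,N)\le\phi(0)-\inf\phi$. A classification-calibrated admissible loss has tolerance bounded away from zero if and only if it is a lattice loss.*

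*(ii) If $\phi$ is a rational spline of degree two, then*
$$(2N/k)^{-Ck}\le\gamma_\phi(k,N)\le(2N/k)^{-ck}.$$

*(iii) If $\phi$ is a rational spline of degree at least three, the logistic loss, or the exponential loss, then*
$$N^{-2^{Ck}}\le\gamma_\phi(k,N)\le N^{-2^{ck}}.$$

The equivalence of 1 and 2 is due to Anonymous (2026, Theorems 4.1 and F.1). The new content is (i)–(iii). A rational spline of degree one is a lattice loss, so every admissible rational spline falls into exactly one case. For the hinge loss $(1-m)_+$, the tolerance is exactly $1$.

By Lemma 2.1, the lower bounds depend only on the block containing the pair. When responses are compared only within a prompt, $k$ and $N$ may therefore be counted per prompt. Lemmas 4.1–4.3 also cover pairs that are not unanimous. Hence the same lower bounds give tolerances for pairwise majority consistency whenever every strict majority pair has a positive gap.

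## 5 CERTIFYING PARETO CALIBRATION

A particular data set may have a much larger gap than the worst case. We next show how to certify this from the slopes of the loss at a single score.

Let $u$ be a score on a block $K$. A *flow* for $u$ is a choice of $f_e\in-\rho_e\,\partial\phi(m_e(u))$ for each pair in $K$. Its *surplus* at $x$ is $r_x=\sum_y(f_{xy}-f_{yx})$. The vectors $-r$ are exactly the subgradients of $L_K$ at $u$.

**Definition 5.1.** A *certificate* for an internal pair $(a,b)$ is a score $u$ on its block and a flow such that $m_{ab}(u)>0$, $r_a>0$, and $r_x\ge0$ for all $x\ne b$.

**Theorem 5.1.** *An internal pair $(a,b)$ has positive gap if and only if it has a certificate, and every certificate gives $\delta_{ab}\ge r_a\,m_{ab}(u)$. Thus Pareto calibration holds if and only if every internal unanimous pair has a certificate.*

**Example 5.1.** For the logistic loss, $r_x$ is the number of wins of $x$ minus its expected number of wins under Bradley–Terry strengths $e^u$. Take $\rho_{ab}=\rho_{ac}=\rho_{ca}=1$ and $\rho_{bc}=\rho_{cb}=2$. The test of Anonymous (2026, Lemma 5.2) reads $1<1$ and is inconclusive. The strengths $(3/2,1,1)$ on $(a,b,c)$ give $r_a=r_c=1/5$. Hence $\delta_{ab}\ge\frac15\log\frac32$.

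For smooth losses, very small gaps occur only when a pair is close to losing calibration. Define the effective resistance $R_{ab}$ by
$$R_{ab}^{-1}=\min\Big\{\sum_e\rho_e\,m_e(v)^2:m_{ab}(v)=1\Big\}.$$
Taking $v$ to be the indicator of $a$ shows that $R_{ab}\ge1/N$.

**Theorem 5.2.** *Let $\phi'$ be $\mu$-Lipschitz. If the gap at $(a,b)$ is positive after deleting $j\ge1$ of the comparisons $a\to b$, then in the original data*
$$\delta_{ab}\ge\frac{j^2\phi'(0)^2R_{ab}}{2\mu}.$$

For the logistic loss, one spare comparison on each unanimous pair therefore gives a tolerance of at least $1/(2N)$.

## 6 RELATED WORK

**Quantitative calibration.** Bartlett et al. (2006) convert surrogate excess risk into classification error, and Duchi et al. (2010) show that common pairwise surrogates are inconsistent for ranking. Osokin et al. (2017) stress that consistency can hide very small calibration constants. Frongillo & Waggoner (2021) separate polyhedral from smooth surrogates by the exponent of their regret bounds. Our classification concerns a different quantity, the least positive gap on data of a given size. It separates quadratic from higher-degree losses, and lattice losses from other polyhedral ones.

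**Axioms for preference learning.** Noothigattu et al. (2020) study axioms for maximum likelihood rankings. Ge et al. (2024) and Hollender & Kraiczy (2026) prove failures of PO for restricted reward classes, and the latter recover it under uniform comparison directions. Xiao et al. (2025) obtain axioms by changing the objective, and Nasipuri et al. (2026) by adding slack to linear rewards. The closest work is Anonymous (2026). From it we take Pareto calibration, the gap, and the use of the optimal risk at a prescribed margin together with its right derivative.

**Techniques.** The series and parallel calculus for convex networks is classical (Rockafellar, 1984). Our two constructions adapt the voltage divider and the Wheatstone bridge. Lemma 4.1 uses a standard rounding from discrete convex analysis (Murota, 2003), and Theorem 5.1 uses the submodular comparison argument of Topkis (1978). Lemma 4.3 rests on the separation bound of Jeronimo et al. (2013), who also use repeated powers to show that such bounds must be doubly exponential for general polynomial systems.

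## 7 CONCLUSION

Pareto calibration guarantees PO at a finite accuracy, and we determined the order of that accuracy for all admissible rational splines and for the logistic and exponential losses. Among classification-calibrated admissible losses, only lattice losses have a tolerance independent of the data. The results concern unrestricted scores. Parameterized score classes and the exact constants in the exponents remain open.

## A PROOF OF THE BLOCK REDUCTION

*Proof of Lemma 2.1.* On a sublevel set of $L_K$, each observed margin is bounded below. If $\phi$ is coercive, it is also bounded above. Otherwise the pair lies on a directed cycle whose margins sum to zero, which again bounds it above. Connectivity gives (a).

Observed pairs between blocks occur only when $\phi$ is nonincreasing. Shifting the blocks apart in topological order sends all their losses to $\inf\phi$ and changes no $L_K$. Thus
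$$\inf L=\sum_K\min L_K+(\inf\phi)\sum_{e\text{ not internal}}\rho_e.$$
The same argument works under a constraint on one internal margin, so the two gaps in (b) agree. By (a), both infima for $L_K$ are attained, which gives the criterion for positivity. When the gap is positive, the segment from a violating score to a minimizer crosses $m_e=0$ at no greater risk. This proves (b).

For (c), a nonpositive margin costs at least $\phi(0)$ in place of $\inf\phi$. ∎

## B PROOFS OF THE NEGATIVE RESULTS

### B.1 Operations on Gadgets

For positive integers $p,q$, two alternatives give the *basic* profile $p\phi(s)+q\phi(-s)$. We combine gadgets in four ways.

- Exchanging the terminals gives $\Psi(-s)$.
- Multiplying all counts by $M$ gives $M\Psi$ and adds no pairs.
- Joining two gadgets in parallel gives $\Psi_1+\Psi_2$.
- Joining them in series gives $(\Psi_1\square\Psi_2)(s)=\min_t\{\Psi_1(t)+\Psi_2(s-t)\}$. In particular, $\ell$ copies give $\ell\Psi(s/\ell)$.

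The minimizers of $\Psi_1\square\Psi_2$ are the sums of minimizers of the two parts. If $\partial\Psi_1(s_1)$ and $\partial\Psi_2(s_2)$ intersect, then the split $(s_1,s_2)$ is optimal and
$$\partial(\Psi_1\square\Psi_2)(s_1+s_2)=\partial\Psi_1(s_1)\cap\partial\Psi_2(s_2).\tag{1}$$
It follows that springs are closed under all four operations.

Let $\Psi$ be positive and let $\chi$ be a spring. Adding $\chi$ preserves the right derivative at zero. Beyond $\sigma(\Psi)$, the function $\Psi$ is nondecreasing and $\chi$ is strictly increasing. Hence
$$\operatorname{argmin}(\Psi+\chi)\subset(0,\sigma(\Psi)].\tag{2}$$
Also, $\Psi\square\chi$ has the same minimizers as $\Psi$. Using the split $(\sigma(\Psi),-\sigma(\Psi))$ at zero gives
$$0<\Delta(\Psi\square\chi)\le\chi(-\sigma(\Psi))-\chi(0).\tag{3}$$

Throughout this appendix, $\omega(s)=2\phi(s)+\phi(-s)$.

*Proof of Lemma 3.1.* We first find a gadget $B$ whose terminals are not directly compared and which satisfies $B'(0)=-r\phi'_+(0)$ for a positive integer $r$.

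If $\phi$ is differentiable at zero, take $B(s)=2\omega(-s/2)$ and $r=1$.

For a rational spline, choose a small rational $t>0$ such that $\phi'(t)$ and $\phi'(-t)$ exist and are negative. As $p,q$ range over the positive rationals, $p\phi'(t)-q\phi'(-t)$ takes every rational value. The same holds with $-t$ in place of $t$. So there are basic profiles with rational counts such that $\psi_1'(t)=\psi_2'(-t)=-\phi'_+(0)$. By (1), $\psi_1\square\psi_2$ has this derivative at zero. Multiplying the counts by a common denominator $r$ gives $B$.

Now join three parts in parallel: $B$, two copies of $\Psi$ in series, and $r$ comparisons $a\to b$. The only unanimous pair is $(a,b)$. The least risk at margin $s$ is
$$\Phi(s)=2\Psi(s/2)+V(s),\qquad V=B+r\phi.$$
Since $V'_+(0)=0$, zero minimizes $V$ and $\Phi'_+(0)<0$. Therefore $0<\delta_{ab}=\Phi(0)-\min\Phi\le2\Delta(\Psi)$. ∎

*Proof of Lemma 3.2.* Choose $t\ne0$ such that neither $t$ nor $-t$ is a breakpoint and $\phi''(t)>0$. Under the second hypothesis, also require $\phi'''(t)\ne0$. This is possible because on an open interval where $\phi'''\neq0$, the nonnegative function $\phi''$ is strictly monotone and hence positive. For at least one $p\in\{1,2\}$, the function $p\phi(s)+\phi(-s)$ has the same properties at $t$.

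Consider
$$\psi(s)=p\phi(s)+\phi(-s)+\ell\big[p_1\phi(s/\ell)+q_1\phi(-s/\ell)\big].$$
As $\ell\to\infty$, both $\phi'(t/\ell)$ and $\phi'(-t/\ell)$ have negative limits. So we can choose real $p_1,q_1\ge1$, bounded in $\ell$, with $\psi'(t)=0$. The last term is convex and has third derivative $O(\ell^{-2})$ at $t$. For a large fixed $\ell$ we therefore have $\psi''(t)>0$, and $\psi'''(t)\ne0$ under the second hypothesis.

By the implicit function theorem, we can make $p_1,q_1$ rational and move $t$ slightly while keeping all these properties. After clearing denominators, $\psi$ is a profile with unique minimizer $t$.

Let $\chi$ be the series composition of $\psi(s)$ and $2\psi(-s)$. Its unique minimizer is zero. Let $\theta$ be the local $C^2$ inverse of $\psi'$, so that $\theta(0)=t$. By (1), $\chi'$ is the local inverse of
$$\Theta(I)=\theta(I)-\theta(-I/2).$$
We have $\Theta'(0)=\frac32\theta'(0)>0$ and $\Theta''(0)=\frac34\theta''(0)$. Thus $\chi$ is $C^3$ near zero with $\chi''(0)>0$, and $\chi'''(0)\ne0$ whenever $\psi'''(t)\ne0$. ∎

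### B.2 Proof of Theorem 3.1

Fix a spring $\chi$ from Lemma 3.2. The profile $\Psi_0(s)=p\phi(s)+\phi(-s)$ is positive for a large fixed $p$. Put $s_0=\sigma(\Psi_0)$. Since $\chi''(0)>0$ and $\chi$ is convex,
$$c|y|\le|g|\le C|y|\qquad\text{for }|y|\le s_0,\ g\in\partial\chi(y).\tag{4}$$

**The divider.** Let $\Psi$ be positive with $\sigma(\Psi)\le s_0$. For an integer $M\ge1$, set $\widetilde\Psi=(\Psi\square\chi)+M\chi$. This is positive by (2). Take a joint minimizer $(x,s)$ of
$$\Psi(x)+\chi(s-x)+M\chi(s).$$
Minimizing the last two terms over $s$ gives a spring in $x$. So (2) yields $0<x\le\sigma(\Psi)$. Both terms increase for $s>x$, so $0<s\le x$. Optimality in $s$ and (4) give $Mcs\le C(x-s)$. Consequently, for a constant $C_1\ge1$,
$$0<\sigma(\widetilde\Psi)\le C_1\sigma(\Psi)/M.\tag{5}$$
This step adds $O(1)$ pairs and $O(M)$ comparisons.

For (a), start from $\Psi_0$ and apply $T=\lfloor c_1k\rfloor$ dividers with $M=\lceil2C_1N/k\rceil$. Then apply (3) and Lemma 3.1. The resulting gap is positive and at most $C(2N/k)^{-T}$. The data set has $O(T+1)$ pairs and $O(MT+1)$ comparisons. Its size is at most $(k,N)$ if $c_1$ is a small constant and $k$ is large. As $2N/k\ge2$, the factor $C$ can be absorbed into the exponent.

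**The bridge.** For (b), we have $\chi'(y)=\lambda(y+\kappa y^2+o(y^2))$ with $\lambda>0$ and $\kappa\ne0$. The spring $U(y)=4\chi(y/2)$ satisfies
$$U'(y)=\lambda\big(y+\tfrac\kappa2y^2+o(y^2)\big).$$

Let $\Psi$ be positive with terminals $v,w$. Add two paths from $v$ to $w$. The first consists of $U$ followed by $\chi$, with midpoint $a$. The second consists of $\chi$ followed by $U$, with midpoint $b$. Make $a,b$ the new terminals. With $h(w)=0$ and $h(v)=x$, the risk minimized over all other scores is
$$\Psi(x)+U(x-h(a))+\chi(h(a))+\chi(x-h(b))+U(h(b)).$$
Minimizing over $h(a)$ and $h(b)$ leaves $\Psi+2(U\square\chi)$. By (2), every minimizer has $0<x\le\sigma(\Psi)$.

Suppose $\sigma(\Psi)$ is below a small constant. Given $x$, the optimal scores are $h(a)=y$ and $h(b)=x-y$, where $y\in(0,x)$ is the unique solution of $\chi'(y)=U'(x-y)$. This equation reads
$$2y-x=\tfrac\kappa2(x-y)^2-\kappa y^2+o(x^2).$$
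It gives $y=x/2+O(x^2)$, and substituting back,
$$h(a)-h(b)=2y-x=-\tfrac\kappa8x^2+o(x^2).$$
So the new margin is nonzero and has the same sign at every minimizer. After exchanging the terminals if necessary, the new profile satisfies
$$0<\sigma(\widetilde\Psi)\le C_2\,\sigma(\Psi)^2.\tag{6}$$
This step adds $O(1)$ pairs and $O(1)$ comparisons.

Apply one divider with $M=\lfloor c_1N\rfloor$ to $\Psi_0$. For large $N$, (5) gives $C_2\sigma\le N^{-1/2}$, and $\sigma$ is small enough for the bridge. Apply $T=\lfloor c_1k\rfloor$ bridges. By (6), we end with $C_2\sigma\le N^{-2^{T-1}}$. Finish with (3) and Lemma 3.1. The gap is positive and at most $CN^{-2^{T-1}}$. There are $O(T+1)$ pairs and $O(M+T)$ comparisons, so the size is at most $(k,N)$ for small $c_1$ and large $k$. This proves (b). ∎

### B.3 Proof of Theorem 3.2

Rescale so that $\phi'(0)=-1$. By Lemma 3.1, there is $c_0>0$ such that
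$$\text{every positive profile has }\Delta\ge c_0.\tag{7}$$
In this proof, $\chi(s)=\phi(s)+\phi(-s)$. We use the fact that a sum of convex functions is affine on an interval only if every summand is.

**Step 1: $\phi$ is affine near zero.** Otherwise $\chi$ is a spring. The profile $\omega+M\chi$ is positive, and its minimizers satisfy $M(\chi(s)-\chi(0))\le\omega(0)-\min\omega$. They tend to zero as $M\to\infty$, so (3) contradicts (7).

It follows that for large $\ell$, the profile $\ell\omega(\pm s/\ell)$ is affine with slope $\mp1$ on any given bounded interval. We may therefore *tilt* a profile, meaning add an integer multiple of $s$, on any bounded interval and up to a constant. We always take the interval to contain zero and all relevant minimizers in its interior. By convexity, the values outside then affect neither the minimizers nor $\Delta$.

**Step 2: $\phi$ has finitely many affine pieces on each bounded interval.** Fix $R>0$. Let $\psi(s)=\chi(s)+\ell\chi(s/\ell)$, with $\ell$ so large that the second term is constant on $[-R,R]$. That term is coercive. Hence the slopes of $\psi$ on $[-R,R]$ lie in a compact subset of the open interval $J=(\inf\psi',\sup\psi')$. Let $\nu$ be the image of Lebesgue measure under $\psi'$. It is finite on compact subsets of $J$.

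Take integers $q\ge1$ and $j$ with $[j/q,(j+1)/q]\subset J$. The tilts
$$F_0(s)=q\psi(s)-js,\qquad F_1(s)=q\psi(s)-(j+1)s$$
are coercive. Let $y$ be the greatest minimizer of $F_0$ and $x$ the least minimizer of $F_1$. Then
$$x-y=\nu\big((j/q,(j+1)/q)\big).$$
If $x>y$, the series composition of $F_1(s)$ and $F_0(-s)$ is positive. The slope of $F_1$ on $(y,x)$ lies in $(-1,0)$, so this composition has $\Delta\le F_1(y)-F_1(x)\le x-y$. By (7), each such open cell has $\nu$-mass zero or at least $c_0$.

A noninteger point of $J\cap\operatorname{supp}\nu$ lies in an open cell for every large prime $q$. Letting $q\to\infty$ shows that it is an atom of mass at least $c_0$. Thus $\operatorname{supp}\nu$ meets each compact subset of $J$ in a finite set. So $\psi$, and hence $\phi$, consists of finitely many affine pieces on $[-R,R]$.

**Step 3: the breakpoints lie on a lattice.** Let $\Lambda$ be the additive group generated by the kinks of $\phi$. Every such kink $t$ is a kink of $\chi$. Given $H>0$, a suitable tilt of a large multiple of $\chi$ has $[-H,H]$ in its subdifferential at $t$. By exchanging terminals and using (1), we obtain for each $\lambda\in\Lambda$ a profile $Q$ with $[-H,H]\subset\partial Q(\lambda)$. Then
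$$(\Psi\square Q)(s)=\Psi(s-\lambda)+Q(\lambda)$$
whenever $\partial\Psi(s-\lambda)$ meets $[-H,H]$. So we may also *shift* any profile by any $\lambda\in\Lambda$ on any bounded interval.

Write $\operatorname{argmin}\chi=[-t_0,t_0]$. By Steps 1 and 2, $t_0>0$ and $t_0\in\Lambda$. For $0<\lambda\in\Lambda$, the shift $\chi(s-t_0-\lambda)$ is positive and has $\Delta=\chi(t_0+\lambda)-\chi(t_0)$. By (7), $\lambda$ cannot be arbitrarily small. Hence $\Lambda=\alpha\mathbb Z$ with $0<\alpha\le t_0$.

**Step 4: the slopes lie on a lattice.** Consider the profiles that are affine on $[0,\alpha]$, and let $\Sigma$ be the set of their slopes there. Parallel composition and the map $\Psi(s)\mapsto\Psi(\alpha-s)$ show that $\Sigma$ is a group. By shifting, it contains every slope of $\chi$ and of $\omega$. It therefore contains every slope of $\phi=\omega-\chi$.

Suppose $\Psi$ has slope $-\varepsilon$ on $[0,\alpha]$, where $0<\varepsilon<\chi'_+(t_0)$. The shift $\chi(s-\alpha+t_0)$ is constant on $[0,\alpha]$ and has right derivative $\chi'_+(t_0)$ at $\alpha$. Its sum with $\Psi$ is minimized at $\alpha$ and has $\Delta=\varepsilon\alpha$. By (7), $\varepsilon$ cannot be arbitrarily small. Since $-1\in\Sigma$, we get $\Sigma=\beta\mathbb Z$ for some $\beta>0$. Thus $\phi$ is an $(\alpha,\beta)$-lattice loss. ∎

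## C PROOFS FOR EFFECTIVE PARETO CALIBRATION

*Proof of Lemma 4.1.* Given $h$, put $h^\theta(x)=\alpha\lfloor h(x)/\alpha+\theta\rfloor$, with one $\theta$ uniform on $[0,1)$ for all $x$. Each margin is rounded to an adjacent point of $\alpha\mathbb Z$, and its mean is unchanged. Hence $\mathbb E\,L(h^\theta)=L(h)$. The rounding also preserves the constraint $m_e\le0$.

Both infima defining $\delta_e$ may therefore be taken over scores with values in $\alpha\mathbb Z$. On these scores, $L$ takes values in the closed discrete set $\phi(0)\sum_e\rho_e+\alpha\beta\mathbb Z$. Both infima are finite, so they lie in this set. ∎

In the next two proofs, Lemma 2.1(c) handles pairs that are not internal. So let $e=(a,b)$ be internal to $K$ with $\delta_e>0$, and fix $h(b)=0$. By Lemma 2.1(b), $\delta_e$ is the difference of two minimum risks. One is that of $K$, and the other is that of $K$ with $a$ and $b$ merged. In the merged problem, each comparison between $a$ and $b$ costs the constant $\phi(0)$. Both problems are coercive.

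*Proof of Lemma 4.2.* In either problem, take an extreme point $h$ of the compact convex set of minimizers. Join two alternatives when the margin of an observed pair between them is a breakpoint. Call the resulting connected components *classes*. Choose one representative per class, taking $b$ for its own class. Every score is its representative's score plus a signed sum of breakpoints.

Keep these offsets fixed, and vary the scores $z\in\mathbb R^n$ of the representatives other than $b$. Here $n\le k$. Margins between classes lie in the interiors of pieces. Near $h$, the risk therefore equals
$$\tfrac12z^\top Az+v^\top z+w.$$
There is a positive integer $D$, depending only on $\phi$, for which $DA$, $Dv$ and $Dw$ are integral. Also $\operatorname{tr}(DA)\le CN$, and we may take $C\ge3$.

The matrix $A$ is positive semidefinite and the gradient vanishes at $h$. A nonzero kernel vector would give a segment of minimizers with $h$ in its interior. So $A$ is positive definite. The minimum is $w-\frac12v^\top A^{-1}v$, whose denominator divides $2D\det(DA)$. The arithmetic–geometric mean inequality for the eigenvalues gives
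$$\det(DA)\le(CN/n)^n\le(CN/k)^k,$$
where the determinant is $1$ if $n=0$. Two distinct rationals with such denominators differ by at least $(2D)^{-2}(CN/k)^{-2k}$. This gives the claim. ∎

For Lemma 4.3 we use the following result.

**Theorem C.1 (Jeronimo et al., 2013, Theorem 1).** *Let $S\subset\mathbb R^n$, $n\ge2$, be defined by $m$ polynomial equations and weak inequalities. Suppose these polynomials and a polynomial $g$ have degree at most an even integer $d$ and integer coefficients of absolute value at most $H$. If the minimum of $g$ on a compact connected component of $S$ is nonzero, then its absolute value is at least*
$$\big(2^{4-n/2}\max\{H,2n+2m\}\,d^n\big)^{-n2^nd^n}.$$

When $n,m=O(k)$, $d=O(1)$ and $H=O(N)$, this bound is at least $N^{-2^{Ck}}$.

*Proof of Lemma 4.3.* We use the flows of Section 5. A score is a minimizer exactly when it has a flow with zero surplus everywhere.

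*Splines.* In each of the two problems, fix a minimizer and such a flow. Impose the zero-surplus equations and, for each observed pair $e'$, one of the following conditions.

- If its margin at the chosen minimizer is a breakpoint $t$, impose $m_{e'}=t$ and $-\rho_{e'}\phi'_+(t)\le f_{e'}\le-\rho_{e'}\phi'_-(t)$.
- Otherwise, require $m_{e'}$ to lie in the same closed piece, with polynomial $P$, and impose $f_{e'}=-\rho_{e'}P'(m_{e'})$.

The solution set is nonempty and closed. Every solution is a minimizer with a valid flow, so the set is compact. On it, the risk is given by a fixed polynomial and equals the minimum.

Thus $\delta_e$ is the constant value of a polynomial on the product of the two solution sets. There are $O(k)$ variables and constraints, all of bounded degree. After multiplication by an integer depending only on $\phi$, all coefficients are integers of size $O(N)$. Theorem C.1 gives the claim.

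*Logistic and exponential losses.* By strict convexity, $L_K$ has a unique minimizer $h^*$ with $h^*(b)=0$. Put $z_x=e^{h^*(x)}$. The flow equations are
$$f_{xy}(z_x+z_y)=\rho_{xy}z_y\quad\text{(logistic)},\qquad f_{xy}z_x=\rho_{xy}z_y\quad\text{(exponential)}.$$
Add the zero-surplus equations, $z_b=1$, and the constraints $z_x\ge0$ and $z_xw_x=1$ with new variables $w_x$. This quadratic system has exactly one real solution. Applying Theorem C.1 to $z_a-1>0$ gives $t:=m_e(h^*)=\log z_a\ge N^{-2^{Ck}}$.

Let $D_\phi(s,s')=\phi(s)-\phi(s')-\phi'(s')(s-s')\ge0$. Since $\nabla L_K(h^*)=0$, every $h$ with $m_e(h)\le0$ satisfies
$$L_K(h)-L_K(h^*)=\sum_{e'}\rho_{e'}D_\phi\big(m_{e'}(h),m_{e'}(h^*)\big)\ge D_\phi(0,t).$$
Finally, $D_\phi(0,t)=\int_0^ts\,\phi''(s)\,ds\ge c\min\{1,t\}^2$. Enlarging $C$ completes the proof. ∎

*Proof of Theorem 4.1.* Up to relabeling and isolated alternatives, there are finitely many data sets of size at most $(k,N)$. Hence $\gamma_\phi(k,N)$ is positive and attained. Its definition gives $2\Rightarrow3\Rightarrow1$ and shows that no larger tolerance works. If $\delta_e=0$ for a unanimous $e$, some minimizing sequence violates $e$ at every term. So $1\Rightarrow2$.

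A single comparison has gap $\phi(0)-\inf\phi$. Together with Lemma 4.1 and Theorem 3.2, this gives (i). Parts (ii) and (iii) follow from Lemmas 4.2 and 4.3 and Theorem 3.1. ∎

## D PROOFS FOR CERTIFYING PARETO CALIBRATION

*Proof of Theorem 5.1.* Write $\vee$ and $\wedge$ for the pointwise maximum and minimum. On each pair, the margins of $h\vee u$ and $h\wedge u$ lie between those of $h$ and $u$ and have the same sum. Convexity gives
$$L_K(h\vee u)+L_K(h\wedge u)\le L_K(h)+L_K(u).$$
Let $u$ be a certificate and let $m_{ab}(h)\le0$. Translate $h$ so that $h(b)=u(b)$. Since $-r\in\partial L_K(u)$,
$$\begin{aligned}L_K(h)-\min L_K&\ge L_K(h)-L_K(h\vee u)\ge L_K(h\wedge u)-L_K(u)\\&\ge\sum_xr_x\,(u(x)-h(x))_+\ge r_a\,m_{ab}(u).\end{aligned}$$
Lemma 2.1(b) turns this into the stated bound on $\delta_{ab}$.

Conversely, suppose $\delta_{ab}>0$ and fix $h(b)=0$. A coercive convex function grows at least linearly. So for small $\eta>0$, the function $L_K(h)+\eta\sum_xh(x)$ has a minimizer $u_\eta$, and these minimizers are bounded. Their cluster points as $\eta\to0$ minimize $L_K$, and so have positive margin on $(a,b)$. Thus $m_{ab}(u_\eta)>0$ for small $\eta$. Optimality of $u_\eta$ supplies a flow with $r_x=\eta$ for all $x\ne b$, which is a certificate.

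The last assertion follows from Lemma 2.1(c). ∎

*Proof of Theorem 5.2.* Let $\Phi(s)=\inf\{L(h):m_{ab}(h)=s\}$. The corresponding function after the deletion is $\Phi-j\phi$. It is convex and has a positive gap, so its right derivative at zero is negative. Hence $\Phi'_+(0)\le j\phi'(0)<0$ and $\delta_{ab}=\Phi(0)-\inf\Phi$.

Let $v$ attain the minimum defining $R=R_{ab}$. For each $h$ with $m_{ab}(h)=0$, the derivative of $s\mapsto L(h+sv)$ is $(\mu/R)$-Lipschitz. So $L(h+sv)-\mu s^2/(2R)$ is concave in $s$. Taking the infimum over $h$ shows that $\Phi(s)-\mu s^2/(2R)$ is concave. For $s\ge0$, therefore,
$$\Phi(s)\le\Phi(0)+j\phi'(0)s+\frac{\mu s^2}{2R}.$$
Choosing $s=j|\phi'(0)|R/\mu$ proves the bound. ∎
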